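\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}

\title{Order-Gap Realisation:\\
Which Vector Fields Are Commutators\\ of Lipschitz Maps?}
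\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order-gap of an adaptive system is the length of the vector
$Q(P(\theta))-P(Q(\theta))$, where $Q$ is a contractive consolidation map and
$P$ is a Lipschitz expansion map. We ask which vector fields arise in this
way. For linear maps the answer is restrictive: a commutator of matrices has
trace zero, and no commutator of bounded operators is a non-zero multiple of
the identity. We show that these restrictions disappear for Lipschitz maps, in
every real Banach space and with constants independent of the space.

Write $\gamma$ for the product of the two Lipschitz constants. Every bounded
Lipschitz field $F$ equals $Q\circ P-P\circ Q$ with $\gamma\le 3\Lip F$, while
$\gamma\ge\frac12\Lip F$ is necessary. A single radial consolidation map
realises, with a common fixed point, all sufficiently small fields that satisfy
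the order-gap sensitivity condition with a given condition number. Every
Lipschitz map is a sum of two commutators. The order-gap vector can even be
exactly $\mu$ times the error vector, although neither map is then
differentiable at the equilibrium. The largest such $\mu$ is of order $\gamma$
in every space, is at most $\gamma$ in odd dimension, and is
$2\gamma\bigl(1-\Theta(1/\log(1/\gamma))\bigr)$ as $\gamma\to0$ in Hilbert
spaces of even or infinite dimension.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; non-commuting operators; Lipschitz maps; commutators; canonical
commutation relation; contractions.

\setcounter{tocdepth}{2}
\tableofcontents
\medskip

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

Juxtaposition of maps means composition. Symbols not listed here are local to
the subsection or proof in which they appear.

\begin{center}
\renewcommand{\arraystretch}{1.15}
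\begin{tabular}{@{}l l l@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference} \\
\midrule
$\X$ & Non-zero real Banach space & \S\ref{sec:systems} \\
$Q$, $P$, $P_e$ & Consolidation and expansion maps & Def.~\ref{def:pair} \\
$\rho$, $L$, $\gamma=\rho L$ & Their Lipschitz bounds and the joint rate & Def.~\ref{def:pair} \\
$\theta^\star$ & Fixed point of $Q$ & Def.~\ref{def:pair} \\
$[Q,P]$ & Order-gap field $QP-PQ$ & Def.~\ref{def:field} \\
$\Lambda$, $\kappa$ & Size and condition number of a field & Def.~\ref{def:faithful} \\
$\Lip T$, $\lip_x T$ & Global and pointwise Lipschitz constants & \S\ref{sec:setting} \\
$\mu^\star$ & Largest sensitivity of an exact order-gap & \S\ref{sec:exact} \\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}
\label{sec:intro}

An iterative method cannot observe its own error, so it has to rely on a
computable substitute. \citet{guha2026} proposes one for learners that
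alternate between taking in evidence $e$, through a Lipschitz map $P_e$, and
consolidating, through a contraction $Q$ with fixed point $\theta^\star$. The
learner performs the two steps in both orders and records the \emph{order-gap}
\[
  \Omega(\theta;e)=\norm{Q(P_e(\theta))-P_e(Q(\theta))}.
\]
Under a sensitivity assumption, this number tracks the distance
$\norm{\theta-\theta^\star}$.

The learner computes a whole vector before taking its norm. Can that vector
report the error $\theta-\theta^\star$ itself? More generally:

\begin{quote}
\emph{Which vector fields have the form $Q\circ P-P\circ Q$, with $Q$ a
contraction and $P$ a Lipschitz map, and how large must the two Lipschitz
constants be?}
\end{quote}

Linearisation suggests a discouraging answer. At a common fixed point, the
derivative of the field is the commutator Jacobian $AB_e-B_eA$, where $A$ and
$B_e$ are the derivatives of the two maps. In finite dimensions it has trace
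zero, so it cannot make an acute angle with the error in every direction. In
any dimension, the theorem of \citet{wintner1947} and \citet{wielandt1949}
prevents it from being a non-zero multiple of the identity.

Guha's standing assumptions, however, require only Lipschitz maps. On the
complex plane, with $\alpha=\pi/\log2$, the bi-Lipschitz maps
\begin{equation}
\label{eq:example}
  P(z)=|z|^{i\alpha}z, \qquad Q(z)=\tfrac12|z|^{-i\alpha}z
\end{equation}
satisfy $Q(P(z))=z/2$ and $P(Q(z))=-z/2$. Their commutator is the identity.
This example uses the rotations of the plane and a very special field. We show
that neither is needed.

The results are as follows.

\begin{itemize}
\item \textbf{Every bounded field is an order-gap field
      (Theorem~\ref{thm:bounded}).}
      On any Banach space, every bounded Lipschitz map $F$ is a single
      commutator $QP-PQ$ with $Q$ a contraction and
      $\Lip Q\cdot\Lip P\le3\Lip F$. No representation can have a product
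      smaller than $\frac12\Lip F$.

\item \textbf{A universal consolidation map for noiseless systems
      (Theorem~\ref{thm:faithful}).}
      Prescribe both Lipschitz constants and a condition number $\kappa$.
      One radial contraction realises every sufficiently small field that
      satisfies the sensitivity assumption with condition number $\kappa$.
      The two maps fix the same point.

\item \textbf{Two events realise every field
      (Corollaries~\ref{cor:mean}--\ref{cor:sum}).}
      Up to an absolute constant, the only constraint on the mean field of a
      noiseless system, apart from vanishing at $\theta^\star$, is the size of
      its Lipschitz constant. Every Lipschitz self-map of a Banach space is a
      sum of two commutators.

\item \textbf{Exact order-gaps
      (Proposition~\ref{prop:wielandt}, Theorem~\ref{thm:exact}).}
      In every Banach space, including the real line, a convergent system can
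      have order-gap vector exactly $\mu(\theta-\theta^\star)$ with $\mu>0$.
      Neither map can be differentiable at $\theta^\star$. The best $\mu$
      depends on the parity of the dimension, and in Hilbert spaces of even
      or infinite dimension we find its leading term and the order of the
      correction.
\end{itemize}

Section~\ref{sec:problem} states the problem, and
Section~\ref{sec:obstruction} explains what remains of the linear obstruction.
Section~\ref{sec:theory} proves the realisation theorems, and
Section~\ref{sec:exact} treats exact order-gaps. Earlier work is described in
Section~\ref{sec:related}, and the case left open in
Section~\ref{sec:discussion}.

\section{The Realisation Problem}
\label{sec:problem}

\subsection{Systems and Their Fields}
\label{sec:systems}

Throughout, $\X$ is a non-zero real Banach space. A \emph{field} is a map from
$\X$ to itself.

\begin{definition}[Consolidation-expansion pair]
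\label{def:pair}
Let $0<\rho<1$ and $L>0$, and put $\gamma=\rho L$. A \emph{$(\rho,L)$-pair}
consists of maps $Q,P:\X\to\X$ with $\Lip Q\le\rho$ and $\Lip P\le L$. Its
\emph{equilibrium} $\theta^\star$ is the fixed point of $Q$. The pair is
\emph{noiseless} if $P(\theta^\star)=\theta^\star$.
\end{definition}

These are Assumptions~4.1 and~4.2 of \citet{guha2026} for a single event, and
noiselessness is the case $\sigma=0$ of Assumption~4.3 there. When $\gamma<1$,
the iteration $\theta_{t+1}=Q(P(\theta_t))$ converges geometrically.

\begin{definition}[Order-gap field]
\label{def:field}
The \emph{order-gap field}, or \emph{commutator}, of two maps is
\[
  [Q,P](\theta)=Q(P(\theta))-P(Q(\theta)).
\]
For a random event $e$, the \emph{mean field} is $\mathbb{E}_e[Q,P_e]$.
\end{definition}

\begin{definition}[Faithful field]
\label{def:faithful}
Let $\Lambda>0$ and $\kappa\ge1$. A field $F$ is
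\emph{$(\Lambda,\kappa)$-faithful} if
\[
  F(0)=0,\qquad \Lip F\le\Lambda,\qquad
  \norm{F(x)}\ge\frac{\Lambda}{\kappa}\norm{x}\quad\text{for all }x\in\X.
\]
\end{definition}

The last inequality is the sensitivity condition
\citep[Assumption~4.4]{guha2026} with $\theta^\star=0$ and sensitivity
$\Lambda/\kappa$, imposed on the whole space. Remark~\ref{rem:local} covers the
version on a ball.

\subsection{Key Properties}
\label{sec:properties}

\textbf{A necessary bound.}
Both $QP$ and $PQ$ are $\gamma$-Lipschitz, so
\begin{equation}
\label{eq:necessary}
  \Lip\,[Q,P]\le2\gamma.
\end{equation}
The same bound holds for mean fields. The field of a noiseless pair also
vanishes at $\theta^\star$.

\textbf{Change of coordinates.}
For $p\in\X$ and $c>0$, put $\widetilde T(x)=(T(p+cx)-p)/c$. This preserves
Lipschitz constants, and
\begin{equation}
\label{eq:coordinates}
  [\widetilde Q,\widetilde P](x)=c^{-1}[Q,P](p+cx).
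\end{equation}
We may therefore place any chosen point at the origin.

\textbf{Superposition.}
The commutator is not bilinear. Nevertheless, if $Q(0)=0$ and at each point at
least one of $P_1,P_2$ vanishes, then $Q(P_1+P_2)=QP_1+QP_2$. Hence
\begin{equation}
\label{eq:superposition}
  [Q,P_1+P_2]=[Q,P_1]+[Q,P_2].
\end{equation}

\section{The Linear Obstruction}
\label{sec:obstruction}

Wielandt's argument survives when just one of the two maps is differentiable
at the common fixed point.

\begin{proposition}[An exact order-gap excludes differentiability]
\label{prop:wielandt}
Let $Q$ and $P$ be Lipschitz maps fixing $0$, and suppose that
$[Q,P](x)=\mu x+o(\norm{x})$ as $x\to0$, with $\mu\ne0$. Then neither map is
Fr\'echet differentiable at $0$.
\end{proposition}

\begin{proof}
Exchanging the maps changes the sign of $\mu$, so it is enough to consider $Q$.
Suppose $Q(x)=Ax+o(\norm{x})$ with $A$ bounded and linear. Since $P$ is
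Lipschitz and fixes $0$, we have $AP(x)-P(Ax)=\mu x+o(\norm{x})$. For each
fixed $n\ge1$,
\begin{align*}
  A^nP(x)-P(A^nx)
  &=\sum_{j=0}^{n-1}A^{n-1-j}\bigl(AP(A^jx)-P(A^{j+1}x)\bigr)\\
  &=n\mu A^{n-1}x+o(\norm{x}).
\end{align*}
Thus $n|\mu|\norm{A^{n-1}}\le2\Lip(P)\norm{A^n}$. By induction no power of $A$
vanishes. Dividing by $\norm{A^{n-1}}$ gives $n|\mu|\le2\Lip(P)\norm{A}$ for
all $n$, which is impossible.
\end{proof}

The proof works because the same operator $A$ describes $Q$ near $x$ and near
$P(x)$. A Lipschitz map can act differently at these two places, however close
they are to the origin. All our constructions use this freedom. The field $F$
separates the two orderings, and we arrange for a map to have different slopes,
or different phases, at the separated points.

\section{Realisation Theorems}
\label{sec:theory}

\subsection{Setting and Radial Maps}
\label{sec:setting}

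For a map $T:\X\to\X$, let
\[
  \lip_xT=\limsup_{y\to x}\frac{\norm{T(y)-T(x)}}{\norm{y-x}}.
\]
This quantity is subadditive in $T$, and
$\lip_x(T_1T_2)\le\lip_{T_2(x)}T_1\cdot\lip_xT_2$ when both factors are finite.
We also use the mean value inequality along segments: a continuous map with
$\lip_xT\le K$ at all non-zero points of a convex set is $K$-Lipschitz on that
set.

\begin{lemma}[Radial maps]
\label{lem:radial}
Let $T(x)=\phi(\norm{x})\,x$, where $\phi$ is positive, continuous and
piecewise $C^1$ on $(0,\infty)$. If both one-sided derivatives of $\phi$ at
$r=\norm{x}>0$ satisfy $r|\phi'(r)|\le a\,\phi(r)$, then
$\lip_xT\le(1+a)\phi(r)$.
\end{lemma}

\begin{proof}
Write
$T(y)-T(x)=\phi(\norm{y})(y-x)+\bigl(\phi(\norm{y})-\phi(\norm{x})\bigr)x$ and
use $\bigl|\norm{y}-\norm{x}\bigr|\le\norm{y-x}$.
\end{proof}

\subsection{Bounded Fields}
\label{sec:bounded}

\begin{theorem}[Every bounded Lipschitz field is a commutator]
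\label{thm:bounded}
Let $F:\X\to\X$ be bounded and Lipschitz. For every sufficiently large $L$
there are maps $Q,P:\X\to\X$ with
\[
  [Q,P]=F,\qquad \Lip P\le L,\qquad \Lip Q\le\frac{3\Lip F}{L}.
\]
In particular, every bounded field with $\Lip F<1/3$ is the order-gap field of
a pair with $\gamma<1$.
\end{theorem}

\begin{proof}
If $F=0$, take $P=Q=0$. Otherwise, by \eqref{eq:coordinates}, we may assume
$\norm{F(0)}=1$. Put $\Lambda=\Lip F$ and $m=\sup_x\norm{F(x)}\ge1$. We choose
an invertible $P$ and then solve $Q=P^{-1}(QP-F)$ by iteration.

\emph{The expansion map.}
Let $\delta=1/32$, define $r_1\in(0,1/4)$ by $(4r_1)^\delta=5/8$, and set
\[
  H(y)=\phi(\norm{y})\,y,\qquad
  \phi(r)=
  \begin{cases}
    5/8, & 0\le r\le r_1,\\
    (4r)^\delta, & r_1\le r\le 1/4,\\
    1, & 1/4\le r\le m+1,\\
    \bigl((m+1)/r\bigr)^\delta, & r\ge m+1.
  \end{cases}
\]
The function $r\phi(r)$ increases strictly to infinity, so $H$ is a
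homeomorphism. It preserves the ball of radius $m+1$ and is the identity on the
shell $1/4\le\norm{y}\le m+1$. On that ball $H^{-1}$ is radial, and its
multiplier at $w$ is successively $8/5$, $(4\norm{w})^{-\delta/(1+\delta)}$
and $1$. Lemma~\ref{lem:radial} gives
\begin{equation}
\label{eq:Hinverse}
  \lip_wH^{-1}\le
  \begin{cases}
    \frac85(1+\delta)=1.65, & \norm{w}<m+1,\\[2pt]
    1, & 1/4<\norm{w}<m+1.
  \end{cases}
\end{equation}

Fix $r_0>0$ with $r_0<\frac58r_1$ and $\Lambda r_0\le1/4$. Put
$\varepsilon=(1+\delta)/L$ and $P(x)=H(x/\varepsilon)$. Take $L$ so large that
$\varepsilon(m+1)\le1/4$ and $(1+\delta)\phi(r)\le0.01$ for all
$r\ge r_0/\varepsilon$. Then
\begin{equation}
\label{eq:Pslopes}
  \varepsilon\lip_xP\le
  \begin{cases}
    1+\delta, & \text{for all }x,\\
    0.01, & \text{if }\norm{x}>r_0,\\
    5/8, & \text{if }\norm{P(x)}\le r_0.
  \end{cases}
\end{equation}
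The first two lines follow from Lemma~\ref{lem:radial}. In the third,
$\norm{x/\varepsilon}<r_1$, so $P$ is multiplication by $5/(8\varepsilon)$ near
$x$. In particular $\Lip P\le L$.

\emph{The iteration.}
Let $Q_0=0$ and
\[
  Q_{k+1}(x)=\varepsilon H^{-1}(w_k(x)),\qquad w_k(x)=Q_k(P(x))-F(x).
\]
We claim that, for all $k$ and $x$,
\begin{equation}
\label{eq:induction}
  \norm{Q_k(x)}\le\tfrac14,\qquad
  \lip_xQ_k\le
  \begin{cases}
    1.7\,\varepsilon\Lambda, & \norm{x}>r_0,\\
    2.8\,\varepsilon\Lambda, & \norm{x}\le r_0.
  \end{cases}
\end{equation}
This is clear for $k=0$. Assume it for $k$. Then $\norm{w_k(x)}\le m+1/4$, so
$\norm{Q_{k+1}(x)}\le\varepsilon(m+1)\le1/4$. Moreover,
\[
  \lip_xQ_{k+1}\le\varepsilon\,\lip_{w_k(x)}H^{-1}\cdot
  \bigl(\Lambda+\lip_{P(x)}Q_k\cdot\lip_xP\bigr).
\]
If $\norm{x}\le r_0$, then $\norm{F(x)}\ge3/4$ and $\norm{w_k(x)}\ge1/2$, so the
second line of \eqref{eq:Hinverse} applies. By \eqref{eq:Hinverse} and
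\eqref{eq:Pslopes}, $\lip_xQ_{k+1}$ is therefore at most $\varepsilon\Lambda$
times
\[
  \begin{cases}
    1.65\,(1+2.8\cdot0.01)<1.7, & \norm{x}>r_0,\\[2pt]
    1+1.7\cdot\frac{33}{32}<2.8, & \norm{x}\le r_0,\ \norm{P(x)}>r_0,\\[2pt]
    1+2.8\cdot\frac58<2.8, & \norm{x}\le r_0,\ \norm{P(x)}\le r_0.
  \end{cases}
\]
This proves \eqref{eq:induction}.

\emph{The limit.}
By \eqref{eq:Hinverse}, $H^{-1}$ is $1.65$-Lipschitz on the ball of radius
$m+1/4$. Hence
\[
  \sup_x\norm{Q_{k+1}(x)-Q_k(x)}
  \le1.65\,\varepsilon\,\sup_x\norm{Q_k(x)-Q_{k-1}(x)}.
\]
Since $\varepsilon\le1/8$, the maps $Q_k$ converge uniformly to a map $Q$ with
$PQ=QP-F$. Finally,
$\Lip Q\le2.8\,\varepsilon\Lambda=2.8\cdot\frac{33}{32}\,\Lambda/L\le3\Lambda/L$.
\end{proof}

\begin{remark}[Where the equilibrium lies]
\label{rem:equilibrium}
The construction places $\theta^\star$ within $O(1/L)$ of any chosen point at
which $F$ does not vanish. For large $L$ the pair is therefore noisy. The next
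subsection treats a common fixed point.
\end{remark}

\subsection{Faithful Fields in the Noiseless Regime}
\label{sec:faithful}

\begin{theorem}[A universal consolidation map]
\label{thm:faithful}
Let $0<\rho<1$, $L>0$ and $\kappa\ge1$. Suppose that $\gamma=\rho L<1$ and
\[
  0<\Lambda\le(300\kappa^2)^{-23}\,\gamma .
\]
There is a radial homeomorphism $Q$ of $\X$ with $Q(0)=0$ and $\Lip Q\le\rho$
that has the following property. For every $(\Lambda,\kappa)$-faithful field
$F$ there is a map $P$ with
\[
  P(0)=0,\qquad\Lip P\le L,\qquad[Q,P]=F.
\]
\end{theorem}

With $U=QP$ as the unknown, the equation reads $U=F+Q^{-1}UQ$. Conjugation by
the squaring map $x\mapsto\norm{x}x$ turns multiplication by a large number
$a$ into multiplication by $\sqrt a$. For such a $Q$, the last term is a small
perturbation when $F$ is large. Squaring is not Lipschitz, so we alternate it
with the square root on successive shells. The resulting periodicity in scale
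also lets us treat a small field as a large one.

\paragraph{The radial map.}
Fix $b\ge300\kappa^2$ and let $\Gamma=\{b^{6j}:j\in\ZZ\}$. Define an increasing
homeomorphism $s$ of $(0,\infty)$ by
\[
  s(r)=
  \begin{cases}
    r^2, & b^{-1}\le r\le b,\\
    b^{3/2}r^{1/2}, & b\le r\le b^5,
  \end{cases}
  \qquad s(b^6r)=b^6s(r).
\]
The definition is consistent because $s(b^5)=b^4=b^6s(b^{-1})$. The inverse is
$r^{1/2}$ on $[b^{-2},b^2]$ and $b^{-3}r^2$ on $[b^2,b^4]$. Comparing formulas
gives $s^{-1}(r)=b^{-3}s(b^3r)$.

Let $S(x)=s(\norm{x})\,x/\norm{x}$, with $S(0)=0$, and let $D$ be
multiplication by $b^3$. The map $S$ commutes with multiplication by elements
of $\Gamma$, and
\begin{equation}
\label{eq:S}
  S^{-1}=D^{-1}SD=DSD^{-1},\qquad \Lip S=\Lip S^{-1}\le2b.
\end{equation}
The bound follows from Lemma~\ref{lem:radial} with $a=1$, since $s(r)/r\le b$.

\paragraph{The shells.}
Define
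\[
  \B=\bigl\{x:\norm{x}\in\Gamma\cdot[b^{-2},2b]\bigr\},\qquad
  \B_0=S^{-1}(\B)=\bigl\{x:\norm{x}\in\Gamma\cdot[b^{-1},\sqrt{2b}\,]\bigr\}.
\]
Then $\B_0\subset\B$, and $\B_0\cup\{0\}$ is closed. Since
$[b^2,b^3\sqrt{2b}\,]\subset(2b,b^4)$, we also have
\begin{equation}
\label{eq:disjoint}
  S(D\B)=D\B_0,\qquad D\B_0\cap\B=\emptyset.
\end{equation}

\begin{lemma}[Solving on one family of shells]
\label{lem:shells}
Let $t\in\Gamma$, $T=tS$ and $\Lambda\in\frac b4\Gamma$. Let $G$ be a field
that vanishes outside $\B$ and satisfies
\[
  \Lip G\le3\Lambda,\qquad
  \norm{G(x)}\le\Lambda\norm{x}\ \text{ on }\X,\qquad
  \norm{G(x)}\ge\frac\Lambda\kappa\norm{x}\ \text{ on }\B_0.
\]
Then there is a field $U$, vanishing outside $\B$, with
$\Lip U\le13b^2\Lambda$ and
\[
  U=G+T^{-1}UT.
\]
\end{lemma}

\begin{proof}
The equation is unchanged when $G$ and $U$ are multiplied by the same element
of $\Gamma$, so we may assume $\Lambda=b/4$. Put $\mu=\Lambda/\kappa$ and
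$K=13b^2\Lambda$. Then $\mu\ge75\kappa$ and $\mu^2\ge75\Lambda$, so
\begin{equation}
\label{eq:mu}
  \sqrt{2\Lambda}\le\frac\mu2,\qquad \frac32\sqrt{\frac2\mu}\le\frac14.
\end{equation}

Let $\K$ be the set of fields $U$ such that
\[
  U=G\ \text{ outside }\B_0,\qquad
  \norm{U(x)-G(x)}\le\frac\mu2\norm{x}\ \text{ on }\X,\qquad
  \Lip U\le K.
\]
It contains $G$ and is complete for the metric
$d(U,U')=\sup_{x\ne0}\norm{U(x)-U'(x)}/\norm{x}$. Its members vanish outside
$\B$. For $U\in\K$, write $Z=T^{-1}UT$. We show that $U\mapsto G+Z$ is a
contraction of $\K$ into itself.

\emph{Support and size.}
If $x\notin\B_0$, then $T(x)\notin\B$ and $Z(x)=0$. If $x\in\B_0$, write
$\norm{x}=t'r$ with $t'\in\Gamma$ and $b^{-1}\le r\le\sqrt{2b}$. The point
$y=T(x)$ has norm $tt'r^2$, and
\begin{equation}
\label{eq:Z}
  Z(x)=t'S^{-1}(w),\qquad w=\frac{U(y)}{tt'}.
\end{equation}
We have $\norm{w}\le2\Lambda r^2$, and $2\Lambda r^2=br^2/2$ lies in
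$[b^{-2},b^2]$. Since $s^{-1}$ is increasing, \eqref{eq:mu} gives
\[
  \norm{Z(x)}\le t'\sqrt{2\Lambda}\,r\le\frac\mu2\norm{x}.
\]

\emph{Lipschitz constant.}
Let $x\ne0$ and $y=T(x)$. If $y\notin\B_0$, then $U=G$ near $y$, so
\eqref{eq:S} gives
\[
  \lip_xZ\le(2b)^2\cdot3\Lambda=12b^2\Lambda.
\]
If $y\in\B_0$, then $x\in\B_0$, and in the notation of \eqref{eq:Z} we have
$b^{-1}\le r^2\le\sqrt{2b}$. Thus $b^{-1}<r<b$, and $\lip_xS\le2r$ by
Lemma~\ref{lem:radial}. The point $w$ lies in the closed ball $C_x$ with centre
$G(y)/(tt')$ and radius $\mu r^2/2$. By the two bounds on $\norm{G(y)}$, every
$v\in C_x$ satisfies
\[
  b^{-2}<\frac{\mu r^2}{2}\le\norm{v}\le2\Lambda r^2<b^2.
\]
In this range $S^{-1}(v)=\norm{v}^{-1/2}v$. Lemma~\ref{lem:radial} and
\eqref{eq:mu} give
\begin{equation}
\label{eq:gain}
  \lip_vS^{-1}\le\frac32\norm{v}^{-1/2}\le\frac1{4r}
  \qquad\text{for all }v\in C_x.
\end{equation}
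The scalar factors $t$ and $t'$ cancel in the chain rule, and we obtain
\[
  \lip_xZ\le\frac1{4r}\cdot K\cdot2r=\frac K2\le12b^2\Lambda.
\]
Hence $\Lip(G+Z)\le3\Lambda+12b^2\Lambda\le K$, and $G+Z\in\K$.

\emph{Contraction.}
Let $U,U'\in\K$ give $Z,Z'$. Then $Z(x)=Z'(x)$ unless $T(x)\in\B_0$. In that
case the corresponding points $w,w'$ both lie in the convex set $C_x$, and
$\norm{w-w'}\le r^2d(U,U')$. By \eqref{eq:Z} and \eqref{eq:gain},
\[
  \norm{Z(x)-Z'(x)}\le\frac{t'}{4r}\,r^2d(U,U')=\frac14\,d(U,U')\norm{x}.
\]
The contraction principle now gives the required $U$.
\end{proof}

On the remaining shells $S$ acts as a square root, so there we apply the lemma
to the inverse map. The two solutions have disjoint supports and can be added.

\begin{proposition}[Joining the two families]
\label{prop:join}
Let $b\ge300\kappa^2$, $t\in\Gamma$, $Q=tS$ and $\Lambda\in\frac b4\Gamma$.
For every $(\Lambda,\kappa)$-faithful field $F$ there is a map $P$ with
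$P(0)=0$, $[Q,P]=F$ and $\Lip P\le52b^3\Lambda/t$.
\end{proposition}

\begin{proof}
\emph{Splitting the field.}
Let $\chi:(0,\infty)\to[0,1]$ be the continuous $\Gamma$-invariant function
that equals $1$ on $[2b^{-2},b]$, equals $0$ on $[2b,b^4]$, and is affine on
each of $[b,2b]$ and $[b^4,2b^4]$. Then $r|\chi'(r)|\le2$. Put
\[
  F_1(x)=\chi(\norm{x})F(x),\qquad F_1(0)=0,\qquad F_2=F-F_1.
\]
Since $\norm{F(x)}\le\Lambda\norm{x}$, each $F_i$ is $3\Lambda$-Lipschitz and
satisfies $\norm{F_i(x)}\le\Lambda\norm{x}$. The field $F_1$ vanishes outside
$\B$ and equals $F$ on $\B_0$. The field $F_2$ vanishes outside $D\B$ and
equals $F$ on $D\B_0$.

\emph{The first piece.}
Lemma~\ref{lem:shells}, with $T=Q$ and $G=F_1$, gives $U=F_1+Q^{-1}UQ$. The map
$P_1=Q^{-1}U$ vanishes outside $\B$, and
\[
  [Q,P_1]=U-Q^{-1}UQ=F_1.
\]

\emph{The second piece.}
By \eqref{eq:S}, $D^{-1}Q^{-1}D=t^{-1}S$. Apply Lemma~\ref{lem:shells} with
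$T=t^{-1}S$ and $G=-D^{-1}F_2D$, and call the solution $U'$. Then
$V=DU'D^{-1}$ vanishes outside $D\B$ and satisfies $V=-F_2+QVQ^{-1}$. The map
$P_2=VQ^{-1}$ vanishes outside $Q(D\B)=D\B_0$, and
\[
  [Q,P_2]=QVQ^{-1}-V=F_2.
\]

\emph{The sum.}
By \eqref{eq:disjoint} and \eqref{eq:superposition}, $P=P_1+P_2$ satisfies
$[Q,P]=F$. Each $P_i$ vanishes at $0$ and has Lipschitz constant at most
$(2b/t)\cdot13b^2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
Put $b_0=300\kappa^2$. The hypothesis implies $4\Lambda\le b_0^{-5}$. Let
$k\ge1$ be the largest integer with $4\Lambda\le b_0^{1-6k}$, and define $b$ by
$4\Lambda=b^{1-6k}$. Then $b\ge b_0$ and $\Lambda\in\frac b4\Gamma$. By
maximality, $b^{6k-1}<b_0^{6k+5}$, so $b\le b_0^{11/5}$.

Let $t$ be the largest element of $\Gamma$ with $2bt\le\rho$, and put $Q=tS$.
This map does not depend on $F$, and $\Lip Q\le\rho$ by \eqref{eq:S}. Since
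$1/t<2b^7/\rho$, the map $P$ of Proposition~\ref{prop:join} satisfies
\[
  \Lip P\le\frac{104\,b^{10}\Lambda}{\rho}
  \le\frac{b_0^{23}\Lambda}{\rho}\le L. \qedhere
\]
\end{proof}

\begin{remark}[Fields given on a ball]
\label{rem:local}
Suppose the conditions of Definition~\ref{def:faithful} hold only on the ball
$\norm{x}\le r$. Extend $F$ outside the ball by
$F(x)=(\norm{x}/r)\,F(rx/\norm{x})$. The extension is $3\Lambda$-Lipschitz and
obeys the same lower bound, so it is $(3\Lambda,3\kappa)$-faithful.
Theorem~\ref{thm:faithful} applies with these parameters.
\end{remark}

\subsection{Extension to Two Events}
\label{sec:two_events}

Since the consolidation map in Theorem~\ref{thm:faithful} does not depend on
the field, different events can be assigned different fields. Averaging then
removes the faithfulness hypothesis.

\begin{corollary}[Every small field is a mean field]
\label{cor:mean}
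There is an absolute constant $c>0$ with the following property. Let
$0<\rho<1$, $L>0$ and $\gamma=\rho L<1$. There is a map $Q$ such that, for
every field $F$ with $F(0)=0$ and $\Lip F\le c\gamma$, there are noiseless
$(\rho,L)$-pairs $(Q,P_+)$ and $(Q,P_-)$ with equilibrium $0$ and
\[
  \tfrac12[Q,P_+]+\tfrac12[Q,P_-]=F.
\]
Both events satisfy $\Omega(\theta;\pm)\ge c\gamma\norm{\theta}$ for all
$\theta$.
\end{corollary}

\begin{proof}
Take $c=2700^{-23}/3$. The fields $F\pm2c\gamma\,\id$ are
$(3c\gamma,3)$-faithful and have mean $F$. Apply Theorem~\ref{thm:faithful} to
both.
\end{proof}

By \eqref{eq:necessary}, the hypothesis is necessary with $2$ in place of $c$.

\begin{corollary}[Sums of two commutators]
\label{cor:sum}
Every Lipschitz self-map of a real Banach space is a sum of two commutators of
Lipschitz maps.
\end{corollary}

\begin{proof}
Given $F$, choose $b\ge\max(2700,\,12\Lip F)$ and put $\Lambda=b/4$. Write
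$F=F_++F_-$, where $F_+=F+\frac23\Lambda\,\id$ and $F_-=-\frac23\Lambda\,\id$.
The map $-\frac{3}{2\Lambda}F$ is a contraction, and its fixed point $p$ is a
zero of $F_+$. Both $x\mapsto F_+(p+x)$ and $F_-$ are $(\Lambda,3)$-faithful.
Proposition~\ref{prop:join} and \eqref{eq:coordinates} show that $F_+$ and
$F_-$ are commutators.
\end{proof}

\section{Exact Order-Gaps in Three Classes of Spaces}
\label{sec:exact}

We return to the opening question. Call an order-gap \emph{exact}, with
sensitivity $\mu>0$, if
\[
  [Q,P](\theta)=\mu(\theta-\theta^\star)\qquad\text{for all }\theta.
\]
One evaluation of the field then locates the equilibrium, and the test
$\Omega\le\varepsilon$ is equivalent to
$\norm{\theta-\theta^\star}\le\varepsilon/\mu$. Such a pair is automatically
noiseless, because the equation at $\theta^\star$ says that $Q$ fixes
$P(\theta^\star)$. Let $\mu^\star=\mu^\star(\X,\rho,L)$ be the supremum of the
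sensitivities of exact order-gaps of $(\rho,L)$-pairs on $\X$.

\begin{theorem}[The strength of an exact order-gap]
\label{thm:exact}
Let $0<\rho<1$, $L>0$ and $\gamma=\rho L<1$.
\begin{enumerate}
\item[(i)] \textnormal{(All Banach spaces.)}
$300^{-23}\gamma\le\mu^\star\le2\gamma$.

\item[(ii)] \textnormal{(Odd dimension.)}
If $\X$ has finite odd dimension, then $\mu^\star\le\gamma$.

\item[(iii)] \textnormal{(Hilbert spaces of even or infinite dimension.)}
In such a space,
\[
  2\gamma\exp\Bigl(-\frac{\pi}{\log(1/\gamma)}\Bigr)
  \;\le\;\mu^\star\;\le\;
  2\gamma\Bigl(1-\frac{1}{16\lceil\log_2(1/\gamma)\rceil}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We place $\theta^\star$ at the origin.

\emph{(i).}
The field $\mu\,\id$ is $(\mu,1)$-faithful. Apply Theorem~\ref{thm:faithful}
and \eqref{eq:necessary}.

\emph{(ii).}
Suppose $[Q,P]=\mu\,\id$ with $\mu>\gamma$. By the contraction principle, the
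maps
\begin{equation}
\label{eq:isotopy}
  \mu\,\id+\lambda PQ\qquad\text{and}\qquad-\mu\,\id+\lambda QP
  \qquad(0\le\lambda\le1)
\end{equation}
are homeomorphisms of $\X$. At $\lambda=1$ they equal $QP$ and $PQ$
respectively. Thus $QP$ preserves orientation, and in odd dimension $PQ$
reverses it. Since both compositions are homeomorphisms, so is $P$, and
$PQ=P(QP)P^{-1}$. But a conjugate of an orientation-preserving homeomorphism
preserves orientation, a contradiction.

\emph{(iii), lower bound.}
The space $\X$ underlies a complex Hilbert space. We keep $\ip{\cdot}{\cdot}$
for the real inner product. For real $\alpha$, let
$\Phi_\alpha(x)=\norm{x}^{i\alpha}x$ and $\Phi_\alpha(0)=0$, so that
$\Phi_\alpha^{-1}=\Phi_{-\alpha}$. At $x\ne0$, with $u=x/\norm{x}$, the
derivative of $\Phi_\alpha$ is an isometry composed with the shear
$v\mapsto v+\alpha\ip{v}{u}\,iu$. Computing the norm of this shear gives
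\[
  \Lip\Phi_\alpha\le\frac{|\alpha|}2+\sqrt{1+\frac{\alpha^2}4}\le e^{|\alpha|/2}.
\]
Put
\[
  g=\gamma\exp\Bigl(-\frac{\pi}{\log(1/\gamma)}\Bigr),\quad
  \alpha=\frac{\pi}{\log(1/g)},\quad
  P=Le^{-\alpha/2}\Phi_\alpha,\quad Q=gP^{-1}.
\]
Then $\Lip P\le L$. Since $\alpha\le\pi/\log(1/\gamma)$, also
$\Lip Q\le ge^\alpha/L\le\rho$. Clearly $QP=g\,\id$. Because $g^{i\alpha}=-1$,
we have $P(gx)=-gP(x)$, and so $PQ=-g\,\id$. Hence $[Q,P]=2g\,\id$.

\emph{(iii), upper bound.}
Let $N=\lceil\log_2(1/\gamma)\rceil\ge1$. Suppose $[Q,P]=\mu\,\id$ with
$\mu=2\gamma(1-\eta)$ and $0\le\eta\le1/(16N)$. Put $a=1-2\eta\ge7/8$, so that
$\mu-\gamma=a\gamma$, and let $f=P/L$. We show that $f$ changes slowly with
scale, although the equation forces it to reverse direction.

From $QP=\mu\,\id+PQ$ we get $\norm{QP(x)-QP(y)}\ge a\gamma\norm{x-y}$, and
therefore
\[
  a\norm{x-y}\le\norm{f(x)-f(y)}\le\norm{x-y}.
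\]
As in \eqref{eq:isotopy}, $PQ$ is onto, so $f$ is onto. Since $f(0)=0$, the
image of the ball of radius $r$ about $0$ contains the ball of radius $ar$.

Let $\Delta(x,y)=\norm{x-y}^2-\norm{f(x)-f(y)}^2$. Then
$0\le\Delta(x,y)\le4\eta\norm{x-y}^2$, and
\[
  \ip{f(x)}{f(y)}-\ip{x}{y}
  =\tfrac12\bigl(\Delta(x,y)-\Delta(x,0)-\Delta(y,0)\bigr).
\]
For $1/2\le\lambda\le1$ and $\norm{y}\le\norm{x}$, it follows that
\[
  \ip{f(x)-\lambda^{-1}f(\lambda x)}{f(y)}
  \le8\eta\norm{x}^2+2\eta(\lambda+\lambda^{-1})\norm{x}^2
  \le13\eta\norm{x}^2.
\]
The vectors $f(y)$ cover the ball of radius $a\norm{x}$, so
\[
  \norm{f(x)-\lambda^{-1}f(\lambda x)}\le\frac{13\eta}{a}\norm{x}\le15\eta\norm{x}.
\]
Take $\lambda=\gamma^{1/N}\in[1/2,1)$ and a unit vector $x$. Apply this
inequality at $\lambda^jx$, divide by $\lambda^j$, and sum over $0\le j<N$:
\begin{equation}
\label{eq:slow}
  \norm{f(x)-\gamma^{-1}f(\gamma x)}\le15N\eta\le\frac{15}{16}.
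\end{equation}

Now let $z=QP(x)$. Then $\norm{z}\le\gamma$ and $\ip{z}{x}\ge a\gamma$, so
$\norm{z-\gamma x}\le2\gamma\sqrt\eta\le\gamma/2$. With \eqref{eq:slow} this
gives
\[
  \norm{f(x)-\gamma^{-1}f(z)}\le\frac{23}{16}.
\]
On the other hand, $PQ=QP-\mu\,\id$ implies
$\ip{PQ(v)}{v}\le-a\gamma\norm{v}^2$ for all $v$. Taking $v=P(x)$ gives
$\ip{\gamma^{-1}f(z)}{f(x)}\le-a\norm{f(x)}^2$. Hence
\[
  \norm{f(x)-\gamma^{-1}f(z)}\ge(1+a)\norm{f(x)}\ge(1+a)a
  \ge\frac{105}{64}>\frac{23}{16},
\]
a contradiction.
\end{proof}

\begin{remark}[Parity]
\label{rem:parity}
For $\gamma\le1/100$, the lower bound in (iii) exceeds $\gamma$. In this range
a finite-dimensional Euclidean space has $\mu^\star>\gamma$ exactly when its
dimension is even.
\end{remark}

\section{Related Work}
\label{sec:related}

\textbf{The order-gap.}
The operator setting, the sensitivity assumption and the commutator Jacobian
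come from \citet{guha2026}. \citet{guhaetal2026} study non-degeneracy of the
linearised order-gap for recursive reasoning systems. Both papers start from
given operators and study the size of the gap. We prescribe the vector field
and construct the operators.

\textbf{Commutators of matrices.}
A matrix is a commutator exactly when its trace is zero
\citep{shoda1936,albert1957}. \citet{jos2013} asked whether the product of the
norms of the factors can be bounded by an absolute constant times the norm of
the matrix. This was proved by \citet{shen2026} over the complex numbers, and
by \citet{tran2026} over both the real and the complex numbers.
Theorem~\ref{thm:bounded} is a bound of the same form for bounded Lipschitz
maps. It needs no trace condition and holds for every norm. Our factors are
nonlinear, so it does not imply the matrix theorem.

\textbf{Commutators of operators.}
The identity is not a commutator of bounded operators
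\citep{wintner1947,wielandt1949}, and the proof of
Proposition~\ref{prop:wielandt} is Wielandt's induction. \citet{popa1982}
showed that a commutator within $\varepsilon$ of the identity requires a norm
product of at least $\frac12\log(1/\varepsilon)$. \citet{tao2019} attained
$O(\log^5(1/\varepsilon))$ on infinite-dimensional Hilbert space.
\citet{brown1965} classified the commutators on such spaces, where every
operator is a sum of two commutators \citep{halmos1954}. Classifications on
other Banach spaces depend on the structure of the space; see
\citet{dosev2010}. We know of no earlier realisation theorem for
$Q\circ P-P\circ Q$ among Lipschitz maps.

\textbf{Conjugacy equations.}
Solving a conjugacy equation by a fixed-point argument among bounded maps is
the standard route to the Hartman--Grobman theorem \citep{pugh1969}. Splitting
the data and solving forwards and backwards along orbits is familiar from
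structural stability \citep{robbin1971}. We borrow both devices. In general
they produce solutions that are not Lipschitz. The radial maps of
Section~\ref{sec:theory} are designed to keep the Lipschitz constant bounded
during the iteration.

\textbf{Logarithmic spirals.}
The maps $z\mapsto|z|^{i\alpha}z$ are classical examples in bi-Lipschitz
geometry \citep{freedman1988,gutlyanskii2001}. The principle that a
near-isometry can rotate only slowly with scale is due to \citet{john1961}, and
\eqref{eq:slow} is an estimate of that kind.

\section{Discussion}
\label{sec:discussion}

\textbf{What the order-gap vector reveals.}
Contraction, noiselessness and sensitivity do not determine the direction of
the order-gap vector. By Theorem~\ref{thm:faithful}, the same consolidation map
admits one expansion map with field $\mu(\theta-\theta^\star)$ and another with
field $-\mu(\theta-\theta^\star)$. A rule that uses the direction therefore
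needs further information about the operators. Conversely, the trace
constraint on the commutator Jacobian comes from differentiability at the
equilibrium, and does not follow from those three assumptions.

\textbf{Limitations.}
First, we do not decide whether every Lipschitz field is a \emph{single}
commutator. Theorem~\ref{thm:bounded} requires boundedness, uses a large $L$,
and does not give a common fixed point. Theorem~\ref{thm:faithful} requires
faithfulness and a size restriction depending on $\kappa$. For general fields
we use two events. Second, the constant in Theorem~\ref{thm:faithful} has not
been optimised, and the best constant in Theorem~\ref{thm:bounded} is located
only between $1/2$ and $3$. Third, the operators are built from the field. We
make no claim that an existing learning algorithm has an exact order-gap.

\textbf{Further questions.}
The main question left open is whether the dependence on $\kappa$ can be
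removed when $Q$ is allowed to depend on $F$. It would also be interesting to
know whether the constant $\pi$ in Theorem~\ref{thm:exact}(iii) is
asymptotically optimal.

\section{Conclusion}
\label{sec:conclusion}

On every real Banach space, each bounded Lipschitz field is an order-gap field,
at a cost within a factor of six of the necessary bound
(Theorem~\ref{thm:bounded}). In the noiseless regime one radial consolidation
map realises all small faithful fields with given parameters
(Theorem~\ref{thm:faithful}), and two events realise every small mean field
(Corollary~\ref{cor:mean}). In particular, the order-gap vector can be an exact
multiple of the error. This requires both maps to be non-differentiable at the
equilibrium (Proposition~\ref{prop:wielandt}), and the size of the multiple is
governed by Theorem~\ref{thm:exact}.

\end{document}
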